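# The Minimax Constant of OCO-S²: A Riccati Formula for Stateful Costs and Sparse Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the OCO-S² model of Liu, Yang and Lei (2026), a learner drives a stable linear plant, pays convex costs along its trajectory, and changes its input only when it synchronizes with its clients. We determine the minimax dynamic regret of this model for each plant without zeros on the unit circle and each periodic communication schedule. On a ball of radius $R$, with a mean-square Lipschitz budget $G$ and path length $1\ll V_T\ll T$, it equals $(1+o(1))\,G\sqrt{2\kappa_{\rm ms}RV_TT}$. Here $\kappa_{\rm ms}$ is the least squared error with which the plant can follow a step command under the schedule, and a Riccati equation computes it. For uniformly Lipschitz costs, a reweighted constant is tight up to the square root of a logarithm of the settling time. We also find the exact constant with gradient predictions of any accuracy. The formula shows that communicating more often can increase regret by an arbitrarily large factor, and that equal blocks can be arbitrarily worse than bursts with the same communication cost.

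## 1 Introduction

In online convex optimization (OCO), the optimal regret against comparators of path length $V_T$ has order $\sqrt{(1+V_T)T}$ (Zinkevich 2003; Zhang, Lu and Zhou 2018).

Liu, Yang and Lei (2026) added two features of networked physical systems. Decisions act through a linear plant, and they are held for blocks of $K$ rounds between synchronizations. Their block gradient method has regret $O((1+V_T)\sqrt{KT})$, with constants that grow as the plant's stability margin shrinks. Their central observation is that the two features are coupled, because the protocol shapes the trajectory on which costs are paid.

For a fixed plant and schedule, this coupling affects only the leading constant of the regret. Bounds that hide a plant-dependent factor cannot measure it, and neither can bounds for the worst plant in a class. A designer needs to know what a given schedule costs on a given plant.

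The answer is a step-response experiment. Start the plant at rest, command a new equilibrium, and let the input change only at later synchronizations. The least achievable squared tracking error is the regret constant. A learner can use the corresponding cost-to-go as a potential. An adversary can play the optimal tracking error itself as a sequence of gradients. By optimality, that sequence is orthogonal to every reaction the schedule permits.

This paper makes four contributions.

1. We obtain the exact leading constant of the minimax dynamic regret under a mean-square Lipschitz budget (Theorem 5.1). We obtain nearly matching plant-by-plant bounds for uniformly Lipschitz costs and for the cost class of Liu, Yang and Lei (Theorem 5.2, Corollary 5.4).
2. We give an efficient algorithm that approaches these upper bounds with the same message size as block gradient descent. Its inputs may exceed the action set by a vanishing amount (Theorem 5.3).
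3. We show that regret is not monotone in the communication rate, and that equal blocks are not approximately optimal (Proposition 5.5).
4. We determine the exact value of block-level predictions, including the regret that perfect predictions cannot remove (Theorem 5.6).

## 2 Related Work

**Online learning with memory and dynamics.** Anava, Hazan and Mannor (2015) and Agarwal et al. (2019) control memory by moving slowly. Zhao et al. (2023) and Qiu et al. (2026) give dynamic-regret bounds. Nonhoff and Müller (2020) and Hebbar and Langbort (2025) run gradient descent over steady states. Kumar, Dean and Kleinberg (2023) prove bounds in terms of a memory capacity that are tight on worst-case instances. Bhatia and Sridharan (2020) study learning with dynamics through minimax duality. Xu (2026) shows that online control and learning with switching costs have the same minimax regret up to a system-dependent factor. Our subject is the dependence on the system itself, jointly with the schedule.

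**Sparse communication and switching.** Wan et al. (2022) and Chen et al. (2020) establish the $\sqrt{KT}$ rate for memoryless losses under communication and switching limits. Weinberger and Ordentlich (2002) treat delay. Random switching times hidden from the adversary can do better (Sherman and Koren 2021; Mhaisen and Iosifidis 2026). Here, as in OCO-S², the schedule is public.

**Performance limits in control.** Optimal step-tracking error is classical (Qiu and Davison 1993; Toker, Chen and Qiu 2002). So are pathological sampling (Kalman, Ho and Narendra 1963) and the cancellation of oscillations by a split step (Smith 1957). Riccati equations also arise in regret-optimal control, where the cost is a fixed quadratic (Sabag et al. 2021). To our knowledge, the identification of step-tracking error with minimax regret under adversarial convex costs is new.

The proofs borrow storage functions (Willems 1972), minimax duality (Abernethy et al. 2009), martingale approximation (Gordin 1969), and the use of a curved action set (Huang et al. 2017).

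## 3 Problem Setup

### 3.1 Notation

Norms are Euclidean or operator norms, $\|x\|_P^2=x^\top Px$, and $\nabla$ denotes any subgradient. Limits are taken as $T\to\infty$ with the plant and schedule fixed. Constants in $O(\cdot)$ may depend on all fixed parameters, but never on $T$, $V_T$ or the numbers of clients.

### 3.2 Stateful Decision Model

The plant is
$$\chi_{t+1}=A\chi_t+Bu_t+Ed_t,\qquad y_t=C\chi_t+Du_t,\qquad \chi_1=0,$$
with $\chi_t\in\mathbb R^{n_\chi}$ and $u_t\in\mathcal Z\subset\mathbb R^{n_u}$. Round $t$ costs $c_t(y_t)=\frac1N\sum_{i=1}^Nc_{i,t}(y_t)$, where client $i$ owns $c_{i,t}$. Taking $y_t=(\chi_t,u_t)$ gives general state–input costs.

Costs and disturbances are fixed in advance. The disturbances shift $y_t$ by a vector that does not depend on the inputs, so we absorb them into the costs and set $d_t=0$. A constant input $\theta$ has equilibrium state $M\theta$ and equilibrium output $H\theta$, where
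$$M=(I-A)^{-1}B,\qquad H=CM+D.$$

### 3.3 Sparse Communication and Partial Participation

A *schedule* partitions time into consecutive blocks $\mathcal I_1,\mathcal I_2,\dots$, with first rounds $t_b$ and lengths $K_b$. The lengths repeat with a period of $s$ blocks and $\tau$ rounds. Equal blocks are the case $s=1$. We take $T$ to be a multiple of $\tau$ and write $n=sT/\tau$ for the number of blocks.

The input equals $\bar u_b$ throughout $\mathcal I_b$. After the block, a fresh uniformly random set $S_b$ of $m$ clients reports gradients at the realized outputs, and the server forms
$$q_b=\sum_{t\in\mathcal I_b}H^\top g_t\in\mathbb R^{n_u},\qquad g_t=\frac1m\sum_{i\in S_b}\nabla c_{i,t}(y_t).$$
A learner chooses $\bar u_b$ from $q_1,\dots,q_{b-1}$, possibly at random. In the accounting of Liu, Yang and Lei, this costs $2mn_u$ scalars per block, as their method does.

### 3.4 Dynamic-Regret Metric

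Let $\mathcal C(V_T)$ be the set of $u^\star\in\mathcal Z^T$ with $\sum_t\|u^\star_{t+1}-u^\star_t\|\le V_T$. Comparators may move in every round. With $y^\star$ the output produced by $u^\star$, define
$$\mathrm{Reg}_T=\sum_{t\le T}c_t(y_t)-\min_{u^\star\in\mathcal C(V_T)}\sum_{t\le T}c_t(y^\star_t),\qquad 
\mathrm{Reg}^\star_T=\inf_{\rm learners}\ \sup_{\rm costs}\ \mathbb E\,\mathrm{Reg}_T .$$
The learner knows the plant, the schedule, $T$, $V_T$ and the cost class.

### 3.5 Analysis Assumptions

**Assumption 3.1 (Actions).** $\mathcal Z$ is the ball of radius $R$ about the origin, and $V_T=o(T)$.

**Assumption 3.2 (Plant).** The spectral radius of $A$ is less than one, and $H(z)=C(zI-A)^{-1}B+D$ has full column rank for $|z|=1$.

The rank condition is automatic when $y_t$ includes $u_t$.

**Assumption 3.3 (Costs).** Each $c_{i,t}$ is convex and $G_t$-Lipschitz, under one of two budgets.

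- *Uniform:* $G_t\le G$ for all $t$.
- *Mean-square:* $\sum_tG_t^2\le G^2T$ and $\max_tG_t\le\bar G$. Here $\bar G$ is any fixed number with $\bar G\ge c_\star G$, where $c_\star$ depends only on the plant and schedule (Appendix A.5).

### 3.6 Step-Response Matrices

*Weights* are positive $\tau$-periodic sequences $(w_t)$ of mean one. Put the plant at rest at time $t_b$, force $\bar u_b=0$, and define the symmetric matrix $\Gamma_b(w)$ by
$$\theta^\top\Gamma_b(w)\,\theta=\min\sum_{t\ge t_b}\frac{\|H\theta-y_t\|^2}{w_t}.\tag{1}$$
The minimum is over held inputs $\bar u_{b+1},\bar u_{b+2},\ldots\in\mathbb R^{n_u}$ with $\sum_j\|\bar u_j-\theta\|^2<\infty$. The two regret constants are
$$\boxed{\ \kappa_{\rm ms}=\max_b\lambda_{\max}\big(\Gamma_b(\mathbf 1)\big),\qquad \kappa=\min_w\max_b\lambda_{\max}\big(\Gamma_b(w)\big)\le\kappa_{\rm ms}.\ }$$

To compute them, set $x_b=\chi_{t_b}$ and $Y_b=(y_t/\sqrt{w_t})_{t\in\mathcal I_b}$. Unrolling one block gives periodic matrices with
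$$x_{b+1}=A_bx_b+B_b\bar u_b,\qquad Y_b=C_bx_b+D_b\bar u_b .$$
They satisfy $A_bM+B_b=M$ and $C_bM+D_b=H_b$, where $H_b=(H/\sqrt{w_t})_{t\in\mathcal I_b}$. Consider the periodic Riccati equation
$$\begin{aligned}
U_b&=D_b^\top D_b+B_b^\top P_{b+1}B_b,\qquad F_b=U_b^{-1}(D_b^\top C_b+B_b^\top P_{b+1}A_b),\\
P_b&=C_b^\top C_b+A_b^\top P_{b+1}A_b-F_b^\top U_bF_b .
\end{aligned}$$
Finally, define matrices $\phi^b_t$ by $\phi^b_t\theta=(H\theta-y_t)/w_t$ along the minimizer of (1), with $\phi^b_t=0$ for $t<t_b$.

**Lemma 3.4.** The Riccati equation has a periodic solution with $P_b\succeq0$ and $U_b\succ0$ whose closed loop $A_b-B_bF_b$ is exponentially stable. For all $x,u$,
$$\|C_bx+D_bu\|^2+\|A_bx+B_bu\|_{P_{b+1}}^2=\|x\|_{P_b}^2+\|u+F_bx\|_{U_b}^2.\tag{2}$$
Moreover,
$$\Gamma_b=\Omega_b+\Xi_b,\qquad \Omega_b=H_b^\top H_b\succ0,\qquad \Xi_b=M^\top P_{b+1}M.$$
The matrices $\phi_t^b$ decay exponentially in $t-t_b$, and:

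(a) $\sum_t\langle\phi^b_t\theta,y'_t\rangle=0$ whenever $y'$ is the response to a bounded held input that vanishes on blocks $1,\dots,b$;

(b) $\sum_tH^\top\phi^b_t=\Gamma_b$.

Thus $\Omega_b$ is the cost of waiting for the next synchronization, and $\Xi_b$ is the cost of moving the plant afterwards.

## 4 Algorithm

The algorithm keeps a set point $r_b$ and tracks it with the optimal sampled-data feedback. Its gradient step starts from the output $Y_b$ that the plant actually produced. The server computes $x_b$ and $Y_b$ from its own past inputs.

> **Algorithm 1: Riccati block descent**
>
> **Input:** weights $w$, a number $\lambda>\max_b\lambda_{\max}(\Gamma_b(w))$, and a step size $\eta$. Set $r_1=0$ and $W_b=\lambda I-\Gamma_b(w)$.
>
> For $b=1,\dots,n$:
>
> 1. Hold $\bar u_b=r_b-F_b(x_b-Mr_b)$ on $\mathcal I_b$.
> 2. Receive $q_b$ from the active clients.
> 3. Set $\displaystyle r_{b+1}=\arg\min_{r\in\mathcal Z}\ \big\{2\eta\langle q_b,r\rangle+\|Y_b-H_br\|^2+\|r-r_b\|_{W_b}^2\big\}$.

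When $y_t=u_t$, this is projected block gradient descent with step size $\eta/\lambda$.

## 5 Main Results

All results hold for every $1\le m\le N$. The lower bounds remain valid if the learner sees every cost function of every completed block. Write
$$\Phi_T=\sqrt{R(R+2V_T)\,T}.$$

### 5.1 Dynamic Regret for the Incurred Cost

**Theorem 5.1 (Exact minimax regret).** Under the mean-square budget,
$$0.3-o(1)\le\frac{\mathrm{Reg}_T^\star}{G\sqrt{\kappa_{\rm ms}}\,\Phi_T}\le1+o(1).$$
If $V_T\to\infty$, the ratio tends to one:
$$\mathrm{Reg}_T^\star=(1+o(1))\,G\sqrt{2\kappa_{\rm ms}RV_TT}.$$

For the uniform budget, fix weights attaining $\kappa$. Define the *settling time* $T_\star$ as the least integer $T_\star\ge2$ such that $\sum_{b\le j}\sum_{t\ge t_j+T_\star}\|\phi^b_t\|^2\le\kappa/\tau$ for all $j$. Set
$$\ell=\min\{n_\chi+n_u,\ \log T_\star\}.$$

**Theorem 5.2 (Uniformly Lipschitz costs).** There is a universal $c>0$ such that, under the uniform budget,
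$$(c-o(1))\,G\sqrt{\kappa/\ell}\ \Phi_T\le\mathrm{Reg}_T^\star\le(1+o(1))\,G\sqrt{\kappa}\ \Phi_T .$$

These upper bounds use inputs in $\mathcal Z$ and are proved by duality. The explicit algorithm needs a small input margin.

**Theorem 5.3 (Algorithm 1).** Use any weights under the uniform budget, or $w=\mathbf 1$ under the mean-square budget. With $\eta=\sqrt\lambda\,\Phi_T/(GT)$,
$$\mathbb E\,\mathrm{Reg}_T\le G\sqrt\lambda\,\Phi_T+O(1+V_T).$$
Every input lies within $O(\sqrt{(1+V_T)/T})$ of $\mathcal Z$.

Liu, Yang and Lei require convexity only of a steady-state surrogate. The theory covers their class, taken here without truncating the memory.

**Corollary 5.4.** Let $\omega_t$ be the state response to the disturbances. Consider costs $c_t(\chi,u)$ that are $L_\chi$-Lipschitz in $\chi$ and satisfy $c_t(Mu+\omega_t,u)=\frac1N\sum_if_{i,t}(u)$, with each $f_{i,t}$ convex and $G_{\rm loc}$-Lipschitz. Clients report $\sum_{t\in\mathcal I_b}\nabla f_{i,t}(\bar u_b)$. Compute $\kappa$ and $\ell$ for the output $y=(G_{\rm loc}u,\ L_\chi(\chi-Mu))$. Then Theorem 5.2 holds for this class, with $G=1$ in the lower bound and $G=\sqrt2$ in the upper bound.

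**Discussion and limiting cases.** Four cases show what the constants measure.

**Proposition 5.5.**

1. *No state.* If $y_t=u_t$, then $\kappa=\sum_{b\le s}K_b^2/\tau$. Equal blocks minimize this at a given communication rate.
2. *Communication in every round.* For one input and one output with relative degree $d$,
$$\kappa=\kappa_{\rm ms}=H^2\Big(1+d+\sum_{z:\ H(z)=0,\ |z|>1}\frac{|z|^2-1}{|z-1|^2}\Big),$$
where zeros are counted with multiplicity.
3. *Resonance.* Let $\chi_{t+1}=-\rho\chi_t+(1+\rho)u_t$ and $y_t=(u_t,\chi_t-u_t)$, with $0<\rho<1$. For equal blocks of length $K$,
$$\kappa_{\rm ms}\le2K\quad(K\text{ odd}),\qquad \kappa\ge\frac{\rho^{2K}}{3(1-\rho)}\quad(K\text{ even}).$$
For even $K$, alternating the lengths $K-1$ and $K+1$ restores $\kappa_{\rm ms}\le2K$.
4. *Bursts.* Let $y_t=(u_t,\ k^2(u_t-2u_{t-1}+u_{t-2}))$ for a positive integer $k$. Equal blocks of any length $K\ge2$ give $\kappa\ge k^2$. Synchronizing in $k$ consecutive rounds out of every $kK$ has the same communication cost and gives $\kappa_{\rm ms}\le(2K+72)k$.

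In the second case the poles do not appear once the steady-state gain is fixed. Slow mixing by itself costs nothing at leading order.

In the third case, let $\rho\to1$. The plant alone has $\kappa\le2$, and blocks of length two alone have $\kappa=2$, but together they have unbounded $\kappa$. Synchronizing every second round becomes arbitrarily worse than synchronizing every third round.

In the fourth case, let $k\to\infty$. No choice of equal blocks that saves communication comes within a constant factor of bursts.

In these last two cases $\ell\le3$, so the separations apply to the minimax regret under both budgets.

### 5.2 Benefiting from Predictions

Suppose the learner receives an exogenous vector $\hat q_b$ before block $b$, as in Rakhlin and Sridharan (2013). Restrict the adversary to instances on which $\sum_b\|q_b-\hat q_b\|^2\le\varepsilon^2T$ almost surely, for a known $\varepsilon\ge0$. For $\mu\ge0$ define
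$$\Gamma_b^\mu=(\Omega_b^{-1}+\mu I)^{-1}+\Xi_b,$$
and let $\kappa_\mu=\max_b\lambda_{\max}(\Gamma_b^\mu)$ at $w=\mathbf 1$.

**Theorem 5.6 (Exact regret with predictions).** Under the mean-square budget, if $V_T\to\infty$, then
$$\lim_{T\to\infty}\frac{\mathrm{Reg}^\star_T}{\sqrt{2RV_TT}}=\inf_{\mu\ge0}\sqrt{\kappa_\mu\,(G^2+\mu\varepsilon^2)}.$$

With perfect predictions the limit is $G\max_b\lambda_{\max}(\Xi_b)^{1/2}$. Predictions remove the cost of waiting and leave the cost of moving. A residual term that does not vanish with the prediction error, like the one in the bound of Liu, Yang and Lei, is therefore unavoidable unless every $\Xi_b$ is zero.

## 6 Conclusion

The leading price of state and sparse communication is a sampled-data step-tracking error. Schedules for a given plant can therefore be compared by solving a Riccati equation.

Some questions remain open. The uniform budget leaves a gap of order $\sqrt\ell$. The strategy that never leaves $\mathcal Z$ is nonconstructive and uses the curvature of the ball. The results do not treat blocks that grow with $T$, or exploit an aggregate Lipschitz constant smaller than the clients' constants.

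## A Proofs

Throughout, $V=V_T$. The variable $v=(v_b)$ ranges over sequences in $\mathcal Z^n$ of path length at most $V$. Note that $1+V=o(\Phi_T)$.

### A.1 Proof of Lemma 3.4

By Parseval's identity and Assumption 3.2, the map from inputs to outputs, started at rest, is bounded above and below on $\ell_2$. Hence, from $x_b=x$, the cost $\sum_{j\ge b}\|Y_j\|^2$ has a unique minimizer among square-summable held inputs, and this minimizer is linear in $x$. Call the optimal value $x^\top P_bx$.

The same lower bound gives $U_b\succ0$. Bellman's principle and completion of squares give the Riccati equation, identity (2), and the optimal feedback $\bar u_j=-F_jx_j$. Every optimal trajectory tends to zero, since $A$ is stable and the input is square-summable. The closed loop is periodic, so it is exponentially stable.

In (1), the first block costs $\|H_b\theta\|^2$ and ends at deviation $-M\theta$ from the equilibrium. This gives the formula for $\Gamma_b$ and the decay of $\phi^b$.

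For an input supported on one block $j>b$, (a) is the first-order optimality condition of (1). The general case follows by absolutely convergent summation.

For (b), let $y'$ be the optimal response for a command $\theta'$, so that $H\theta'=w_t\phi_t^b\theta'+y'_t$ for $t\ge t_b$. By (a) and polarization of (1),
$$\sum_t\langle\phi^b_t\theta,H\theta'\rangle=\sum_tw_t\langle\phi_t^b\theta,\phi_t^b\theta'\rangle=\theta'^\top\Gamma_b\theta.\qquad\square$$

### A.2 Reduction to Linear Costs

For a comparator, the deviation $\delta_t=\chi^\star_t-Mu^\star_t$ satisfies $\delta_{t+1}=A\delta_t-M(u^\star_{t+1}-u^\star_t)$. Hence $\sum_t\|\delta_t\|=O(1+V)$. Since $y^\star_t=Hu^\star_t+C\delta_t$, the choice $v_b=u^\star_{t_b}$ gives
$$\sum_b\sum_{t\in\mathcal I_b}\|y_t^\star-Hv_b\|=O(1+V).\tag{3}$$

Put $\mathbf g_b=(\sqrt{w_t}\,g_t)_{t\in\mathcal I_b}$, so that $q_b=H_b^\top\mathbf g_b$. Define
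$$\mathcal R=\sum_b\langle\mathbf g_b,Y_b\rangle-\min_v\sum_b\langle q_b,v_b\rangle .$$
The outputs in block $b$ are determined before $S_b$ is drawn. So the conditional mean of $g_t$ is a subgradient of $c_t$ at $y_t$. The best comparator is deterministic, and convexity with (3) gives
$$\mathbb E\,\mathrm{Reg}_T\le\mathbb E\,\mathcal R+O(1+V).\tag{4}$$
With any weights under the uniform budget, or $w=\mathbf 1$ under the mean-square budget, every run satisfies
$$\|\mathbf g_b\|=O(1),\qquad\sum_b\|\mathbf g_b\|^2\le G^2T.\tag{5}$$

Conversely, if all clients have the cost $\langle g_t,\cdot\rangle$, then (3) applied to held comparators gives $\mathrm{Reg}_T\ge\mathcal R-O(1+V)$.

### A.3 Proof of Theorem 5.3

**Step 1: A potential.** For $z\in\mathcal Z$, let
$$\Psi_b(z)=\|Y_b-H_bz\|^2+\|x_{b+1}-Mz\|^2_{P_{b+1}}+\|r_b-z\|^2_{W_b}\ \ge0 .$$
The choice of $\bar u_b$ gives $\bar u_b-z+F_b(x_b-Mz)=(I+F_bM)(r_b-z)$. Apply (2) at $(x_b-Mz,\bar u_b-z)$ and at $(M(r_b-z),r_b-z)$, and subtract. This yields
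$$\Psi_b(z)=\|x_b-Mz\|^2_{P_b}+\lambda\|r_b-z\|^2-\|M(r_b-z)\|_{P_b}^2.\tag{6}$$

**Step 2: One block.** The point $r_{b+1}$ minimizes $\varphi(r)=\|Y_b-\eta\mathbf g_b-H_br\|^2+\|r-r_b\|_{W_b}^2$ over $\mathcal Z$. The quadratic part of $\varphi$ is $\Omega_b+W_b=\lambda I-\Xi_b$. Therefore
$$\varphi(z)\ge\varphi(r_{b+1})+\|z-r_{b+1}\|^2_{\lambda I-\Xi_b}.$$
Add $\|x_{b+1}-Mz\|_{P_{b+1}}^2$ to both sides and use (6) at $b+1$:
$$\Psi_{b+1}(z)+\|r_{b+1}-r_b\|_{W_b}^2\le\Psi_b(z)-2\eta\langle\mathbf g_b,Y_b-H_bz\rangle+\eta^2\|\mathbf g_b\|^2.\tag{7}$$

**Step 3: The plant stays near equilibrium.** Let $e_b=x_b-Mr_b$. The right side of (7) is at most $(\Psi_b(z)^{1/2}+\eta\|\mathbf g_b\|)^2$. Iterate this from block $a$ with $z=r_a$, for which $\Psi_a(r_a)=\|e_a\|^2_{P_a}$. Since $W_b\succ0$,
$$\sum_{b=a}^{a+k-1}\|r_{b+1}-r_b\|^2=O(\|e_a\|^2+k^2\eta^2).$$
Also $e_{b+1}=(A_b-B_bF_b)e_b-M(r_{b+1}-r_b)$. Exponential stability now gives a constant $c_1$, independent of $a$ and $k$, with
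$$\sum_{b=a+1}^{a+k}\|e_b\|^2\le c_1(\|e_a\|^2+k^2\eta^2).$$
Fix an integer $k\ge2c_1$. If $\|e_a\|\le k\eta$, this sum is at most $k^3\eta^2$. Then $\|e_b\|\le k^{3/2}\eta$ for all $b\in(a,a+k]$, and $\|e_b\|\le k\eta$ for at least one such $b$.

Induction from $e_1=0$ gives $e_b=O(\eta)$ for all $b$. Hence $\bar u_b-r_b=O(\eta)$, which is the claim about the inputs.

**Step 4: Summation.** By (6), the function $\Psi_b(z)-\lambda\|z\|^2$ is affine. Its gradient $-2(\lambda r_b+M^\top P_be_b)$ has norm at most $2\lambda R+O(\eta)$. The function vanishes for $b=1$ and is always at least $-\lambda R^2$ on $\mathcal Z$. Summing (7) at $z=v_b$ therefore gives
$$2\eta\,\mathcal R\le\lambda R^2+(2\lambda R+O(\eta))V+\eta^2G^2T.$$
Substitute $\eta$ and use (4). $\square$

The same summation with the potential $\|z_b-z\|^2$ gives a standard bound that we use below. Projected gradient descent on vectors $a_b$, started at $z_1=0$, satisfies
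$$\sum_b\langle a_b,z_b-v_b\rangle\le\frac{R(R+2V)}{2\eta}+\frac\eta2\sum_b\|a_b\|^2.\tag{8}$$

### A.4 Upper Bounds in Theorems 5.1, 5.2 and 5.6

Fix $w$, $\mu\ge0$ and any $\gamma>\max_b\lambda_{\max}(\Gamma_b^\mu)$. Without predictions, take $\mu=0$ and $\hat q_b=0$, and drop the prediction constraint. We show that some deterministic strategy with inputs in $\mathcal Z$ guarantees
$$\mathcal R\le(1+o(1))\sqrt{\gamma(G^2+\mu\varepsilon^2)}\ \Phi_T\tag{9}$$
on every sequence satisfying (5) and the prediction constraint. The three upper bounds then follow from (4) by optimizing $\gamma$, $w$ and $\mu$.

**Step 1: Duality.** Strategies $\bar u_b=\pi_b(q_{<b},\hat q_{\le b})\in\mathcal Z$ form a compact convex set in the product topology. For each fixed sequence, $\mathcal R$ is affine and continuous in $\pi$.

The minimax theorem (Fan 1953) allows $\min$ and $\sup$ to be exchanged for a bi-affine function on a product of convex sets, provided the minimizing set is compact and the function is continuous on it. So it suffices to fix a finitely supported law on admissible sequences and find a strategy for which $\mathbb E\mathcal R$ satisfies (9), uniformly in the law.

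Let $\mathbb E_b$ denote expectation given $\mathcal F_b=\sigma(q_{\le b},\hat q_{\le b+1})$. Since $Y_b$ is $\mathcal F_{b-1}$-measurable, we may replace $\mathbf g_b$ by $\mathbb E_b\mathbf g_b$. This preserves $q_b$, $\mathbb E\mathcal R$ and the first bound in (5). It preserves the second bound in expectation.

**Step 2: Drift and martingale parts.** Set $p_{n+1}=0$ and
$$p_b=\mathbb E_{b-1}[C_b^\top\mathbf g_b+A_b^\top p_{b+1}],\qquad\beta_b=\mathbb E_{b-1}[D_b^\top\mathbf g_b+B_b^\top p_{b+1}].$$
Both are $O(1)$ because $A$ is stable. For any strategy,
$$\mathbb E\big[\langle\mathbf g_b,Y_b\rangle+\langle p_{b+1},x_{b+1}\rangle\big]=\mathbb E\big[\langle p_b,x_b\rangle+\langle\beta_b,\bar u_b\rangle\big].$$
Summing gives $\mathbb E\sum_b\langle\mathbf g_b,Y_b\rangle=\mathbb E\sum_b\langle\beta_b,\bar u_b\rangle$.

Play $\bar u_b=-R\beta_b/\|\beta_b\|$, or zero if $\beta_b=0$. Then every $z\in\mathcal Z$ satisfies $\langle\beta_b,z-\bar u_b\rangle\ge\frac{\|\beta_b\|}{2R}\|z-\bar u_b\|^2$.

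Let a tilde denote subtraction of the conditional mean $\mathbb E_{b-1}$. Since $M^\top p_b+\beta_b=\mathbb E_{b-1}[q_b+M^\top p_{b+1}]$, the vectors
$$\xi_b=q_b+M^\top(p_{b+1}-p_b)-\beta_b=\tilde q_b+M^\top\tilde p_{b+1}$$
are bounded martingale differences. Summation by parts bounds the contribution of the terms $p_{b+1}-p_b$ by $O(1+V)$. Hence
$$\mathbb E\mathcal R\le\mathbb E\max_v\sum_b\Big(-\langle\xi_b,v_b\rangle-\frac{\|\beta_b\|}{2R}\|v_b-\bar u_b\|^2\Big)+O(1+V).\tag{10}$$

**Step 3: The Riccati equation bounds the variance.** By (2),
$$\|(C_b-D_bF_b)x\|^2+\|(A_b-B_bF_b)x\|^2_{P_{b+1}}\le\|x\|_{P_b}^2.\tag{11}$$
Add to $\|x\|_{P_b}^2$ a small multiple of $\sum_{j\ge b}\|x_j\|^2$, taken along the closed loop from $x_b=x$. This preserves (11) and the inequality $\Gamma_b^\mu\preceq\gamma I$, and it makes $P_b\succ0$. In this step we use the modified matrices. Put $\zeta_b=\|p_b\|_{P_b^{-1}}^2=O(1)$.

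For every $x$,
$$\langle p_b-F_b^\top\beta_b,x\rangle=\langle\mathbb E_{b-1}\mathbf g_b,(C_b-D_bF_b)x\rangle+\langle\mathbb E_{b-1}p_{b+1},(A_b-B_bF_b)x\rangle .$$
Cauchy–Schwarz and (11) give
$$\|\mathbb E_{b-1}\mathbf g_b\|^2+\|\mathbb E_{b-1}p_{b+1}\|_{P_{b+1}^{-1}}^2\ge\|p_b-F_b^\top\beta_b\|^2_{P_b^{-1}}\ge\zeta_b-O(\|\beta_b\|).$$
Next apply Cauchy–Schwarz to $\langle\xi_b,\theta\rangle=\langle\tilde q_b,\theta\rangle+\langle\tilde p_{b+1},M\theta\rangle$, using $\|\tilde q_b\|_{\Omega_b^{-1}}\le\|\tilde{\mathbf g}_b\|$. This gives
$$\|\xi_b\|^2\le\gamma\big(\|\tilde{\mathbf g}_b\|^2+\mu\|\tilde q_b\|^2+\|\tilde p_{b+1}\|^2_{P_{b+1}^{-1}}\big).$$
The prediction $\hat q_b$ is $\mathcal F_{b-1}$-measurable, so the last two displays imply
$$\mathbb E_{b-1}\|\xi_b\|^2\le\gamma\,\mathbb E_{b-1}\big[\|\mathbf g_b\|^2+\mu\|q_b-\hat q_b\|^2+\zeta_{b+1}-\zeta_b\big]+O(\|\beta_b\|).\tag{12}$$

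**Step 4: Blocks with little drift.** Let $\nu=T/(1+V)$. Then $\nu\to\infty$, and $\Phi_T$ has order $T\nu^{-1/2}$. Group the blocks into $O(T/L)$ windows of $L=\lceil\nu^{3/4}\rceil$ consecutive blocks, the last possibly shorter. Put $h=\nu^{5/8}$.

Call block $b$ *quiet* if the sum of $\|\beta_j\|$ from the start of its window through $b$ is less than $h$. This event belongs to $\mathcal F_{b-1}$. The quiet blocks form an initial segment of each window, so the terms $\zeta_{b+1}-\zeta_b$ telescope there. By (12),
$$\mathbb E\sum_{b\text{ quiet}}\|\xi_b\|^2\le\gamma(G^2+\mu\varepsilon^2)T+O(hT/L),$$
and the last term is $o(T)$.

Apply (8) to $a_b=\xi_b\mathbf 1\{b\text{ quiet}\}$. Since $\mathbb E\langle a_b,z_b\rangle=0$, optimizing $\eta$ gives
$$\mathbb E\max_v\Big(-\sum_{b\text{ quiet}}\langle\xi_b,v_b\rangle\Big)\le(1+o(1))\sqrt{\gamma(G^2+\mu\varepsilon^2)}\ \Phi_T .$$

**Step 5: The remaining blocks.** We pay for these with the quadratic penalty in (10), which has not been used yet. Consider a window whose first non-quiet block is $\sigma$. All sums in this step stay inside the window.

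Let $v^\circ$ and $u^\circ$ be the averages of $v_j$ and $\bar u_j$ over $j\le\sigma$, weighted by $\|\beta_j\|$. By Jensen's inequality, the window's penalty is at least $\frac h{2R}\|v^\circ-u^\circ\|^2$.

Let $Z$ be the largest norm of a sum of consecutive $\xi_b$ in the window, and let $V'$ be the path length of $v$ in the window. Summation by parts gives
$$-\sum_{b\ge\sigma}\langle\xi_b,v_b\rangle\le-\sum_{b\ge\sigma}\langle\xi_b,u^\circ\rangle+Z\big(\|v^\circ-u^\circ\|+V'\big).$$
The first term on the right does not depend on $v$. It has mean zero, because $u^\circ\mathbf 1\{\sigma\le b\}$ is $\mathcal F_{b-1}$-measurable. Since $V'\le2RL$, the second term minus the penalty is at most
$$\frac{RZ^2}{2h}+\nu^{7/16}V'+2RLZ\,\mathbf 1\{Z>\nu^{7/16}\}.$$

We have $Z=O(L)$, and Doob's inequality gives $\mathbb EZ^2=O(L)$. The maximal Azuma inequality, applied to each coordinate, gives $\Pr(Z>\nu^{7/16})=O(e^{-c_2\nu^{1/8}})$ for some $c_2>0$. The expected total over all windows is therefore
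$$O\big(T/h+\nu^{7/16}V+TLe^{-c_2\nu^{1/8}}\big)=O(T\nu^{-9/16})=o(\Phi_T).$$
Together with (10) and Step 4, this proves (9). $\square$

### A.5 Lower Bounds in Theorems 5.1 and 5.6

**Step 1: Costs that no learner can exploit.** A *pulse at block $b$* is a sequence $\psi$ that equals $H\theta'/w_t$ on $\mathcal I_b$ and $\phi_t^b\theta$ elsewhere, for some $\theta,\theta'$. Lemma 3.4(a) holds for every pulse, since the response $y'$ there vanishes on $\mathcal I_b$.

Let $\psi^b$, for $b\le n$, be random pulses with bounded parameters. Assume each has mean zero given the randomness used in earlier blocks. Give every client the cost $\langle g_t,\cdot\rangle$, and set
$$g_t=\sum_b\psi_t^b,\qquad\hat q_b=\sum_{j<b}\sum_{t\in\mathcal I_b}H^\top\psi^j_t,\qquad\xi_b=\sum_tH^\top\psi_t^b .$$
We claim that every learner has
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\max_v\sum_b\langle\xi_b,v_b\rangle-O(1+V).\tag{13}$$

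Extend the inputs by zero after $T$. For each $b$, split $y$ into the response to blocks up to $b$ and the response to later blocks. The first part is chosen before $\psi^b$ is revealed. The second is orthogonal to $\psi^b$ on every sample path. Hence $\mathbb E\sum_t\langle\psi^b_t,y_t\rangle=0$. Rounds after $T$ contribute $O(1)$ in total, so the learner's expected cost is $O(1)$.

By exponential decay, the partial sums of $\xi_b-q_b$ are $O(1)$. Thus $\sum_b\langle\xi_b-q_b,v_b\rangle=O(1+V)$. Appendix A.2 and the symmetry of $\mathcal Z$ now give (13).

**Step 2: A random-walk estimate.** Let $\epsilon_1,\dots,\epsilon_J$ be independent uniform signs, and suppose $k\to\infty$ with $k=o(J)$. We claim that, over sign sequences $(\varsigma_j)$ with at most $k$ changes,
$$\mathbb E\max_\varsigma\sum_j\epsilon_j\varsigma_j\ge(2-o(1))\sqrt{kJ}.\tag{14}$$

Fix $\delta>0$ and let $a=\lceil(1+\delta)\sqrt{J/k}\rceil$. Run the walk from $0$, clipped to $\{0,\dots,a\}$, and split it into successive crossings from one end to the other. Up to reflection, these crossings are independent and identically distributed. A crossing has mean duration $a(a+1)$ and variance $O(a^4)$. Its number of clipped steps is geometric with mean $a$.

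During an upward crossing, use $\varsigma=-1$ until the last visit to $0$, and $\varsigma=+1$ afterwards. Treat downward crossings symmetrically. Each crossing uses one sign change and gains $a$ plus its number of clipped steps. Keeping the sign during the final incomplete crossing loses at most $a$.

By Chebyshev's inequality, with probability tending to one there are $(1+o(1))J/a^2\le k$ crossings, with total gain $(2+o(1))J/a$. The maximum is never negative, and $\delta$ is arbitrary, so (14) follows.

**Step 3: From pulses to regret.** Take $w=\mathbf 1$. Associate to a pulse $\psi$ at block $b$ its variance, energy and mismatch:
$$\mathsf v=\Big\|\sum_tH^\top\psi_t\Big\|^2,\qquad\mathsf e=\sum_t\|\psi_t\|^2,\qquad\mathsf m=\Big\|\sum_{t\in\mathcal I_b}H^\top\psi_t\Big\|^2 .$$
Take finitely many nonzero pulses with $\sum_i\mathsf e_i<G^2$. In the setting with predictions, also require $\sum_i\mathsf m_i\le\varepsilon^2$.

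Give pulse $i$ a stretch of $\lfloor\alpha_iT/\tau\rfloor$ periods, where $\alpha_i=\mathsf e_i/\sum_j\mathsf e_j$. Launch it once per period, multiplied by $\sqrt{\tau/\alpha_i}$ and by an independent sign. We check the three constraints.

- *Peak.* Each launched pulse has energy at most $\tau G^2$. Up to shifts, pulses lie in a finite-dimensional space of exponentially decaying sequences. So $\|g_t\|\le c_\star G$, with $c_\star$ depending only on the plant and schedule. This defines $c_\star$.
- *Mismatch.* The total is at most $T\sum_i\mathsf m_i$.
- *Energy.* The sum $\sum_t\|g_t\|^2$ has mean at most $T\sum_i\mathsf e_i$. Flipping one sign changes it by $O(1)$, so its variance is $O(T)$. It therefore exceeds $G^2T$ with probability $O(1/T)$. Regret is always $O(T)$, so discarding this event changes its mean by $O(1)$.

Suppose $V\to\infty$. Reserve $O(1)$ path length for moving between stretches, and divide the rest into budgets $V_i$ proportional to $\mathsf v_i$. In stretch $i$, let $v_b$ move between the two endpoints of the diameter parallel to the $\xi_b$ of that stretch. By (14) with $k=\lfloor V_i/2R\rfloor$, it gains $(1-o(1))\sqrt{2RV_iT\mathsf v_i}$. Thus (13) gives
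$$\mathrm{Reg}^\star_T\ge(1-o(1))\sqrt{2RVT\textstyle\sum_i\mathsf v_i}.\tag{15}$$

**Step 4: Choosing the pulses.** Given $\mu\ge0$, choose $b$ and a unit vector $\theta$ with $\Gamma_b^\mu\theta=\kappa_\mu\theta$. Set $\theta'=(I+\mu\Omega_b)^{-1}\theta$. By Lemma 3.4, this pulse has
$$\sum_tH^\top\psi_t=\Omega_b\theta'+\Xi_b\theta=\Gamma_b^\mu\theta,\qquad \mathsf e=\|\theta'\|_{\Omega_b}^2+\|\theta\|_{\Xi_b}^2,\qquad \mathsf m=\|\Omega_b\theta'\|^2.$$
Consequently
$$\mathsf v=\kappa_\mu^2,\qquad\mathsf e+\mu\mathsf m=\kappa_\mu.\tag{16}$$

*Theorem 5.1.* Take $\mu=0$ and scale the pulse to energy just below $G^2$. Then $\mathsf v$ is arbitrarily close to $\kappa_{\rm ms}G^2$, and (15) gives the exact limit.

For arbitrary $V=o(T)$, let $v$ instead be constant on each of $k=1+\lfloor V/2R\rfloor$ nearly equal epochs. The central limit theorem gives a gain of $(1-o(1))\sqrt{(2/\pi)R^2kT\mathsf v}$. Since $R^2k\ge R(R+2V)/5$, this yields the constant $0.3$.

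*Theorem 5.6 with $\varepsilon>0$.* Finite sums of triples $(\mathsf v,\mathsf e,\mathsf m)$ form a convex cone. Let $\mathsf v^\star$ be the supremum of $\mathsf v$ over this cone subject to $\mathsf e\le G^2$ and $\mathsf m\le\varepsilon^2$. It is finite, because $\mathsf v\le\kappa_{\rm ms}\mathsf e$ by Cauchy–Schwarz.

The origin is strictly feasible. Lagrange duality therefore gives $a,a'\ge0$ such that $aG^2+a'\varepsilon^2\le\mathsf v^\star$ and $\mathsf v\le a\mathsf e+a'\mathsf m$ for every pulse. For $\delta>0$, put $\mu=a'/(a+\delta)$. Then (16) implies $\kappa_\mu\le a+\delta$, so
$$\kappa_\mu(G^2+\mu\varepsilon^2)\le\mathsf v^\star+\delta G^2 .$$
Now apply (15) to sums of pulses approaching $\mathsf v^\star$.

*Theorem 5.6 with $\varepsilon=0$.* Here $\inf_\mu\kappa_\mu=\max_b\lambda_{\max}(\Xi_b)$. If this is zero, zero costs suffice. Otherwise take $\theta'=0$ and let $\theta$ be a corresponding eigenvector. This pulse has $\mathsf m=0$ and $\mathsf v/\mathsf e=\inf_\mu\kappa_\mu$, and (15) applies. $\square$

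### A.6 Lower Bound in Theorem 5.2

**Step 1: Optimal weights equalize the variance.** Problem (1) is a coercive quadratic problem that depends smoothly on $w$. By the envelope theorem, the derivative of $\theta^\top\Gamma_b\theta$ in the weight of a residue class $k$ modulo $\tau$ is $-\sum_{t\equiv k}\|\phi_t^b\theta\|^2$. Since $\Gamma_b\succeq H^\top H/w_t$ for $t\in\mathcal I_b$, the minimum defining $\kappa$ is attained at positive weights. Fix these weights.

At a minimum of a maximum of smooth functions, some convex combination of the active gradients is normal to the constraint. So there is a finitely supported law on pairs $(b,\theta)$, with $b\le s$, $\|\theta\|=1$ and $\Gamma_b\theta=\kappa\theta$, under which $\mathbb E\sum_{t\equiv k}\|\phi_t^b\theta\|^2$ does not depend on $k$. Multiplying by $w_k$ and summing over $k$ shows that the common value is $\kappa/\tau$.

Let $\Sigma_j=\mathbb E[\theta\theta^\top\mathbf 1\{b=j\}]$, extended periodically. Draw independent vectors $\theta_b$ of covariance $\Sigma_b$ by attaching independent signs to its scaled eigenvectors and summing. Then $\Gamma_b\theta_b=\kappa\theta_b$ and $\|\theta_b\|^2=\operatorname{tr}\Sigma_b$. These traces sum to one over a period. The sequence $X^j=\sum_{b\le j}\phi^b\theta_b$ satisfies
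$$\mathbb E\|X_t^j\|^2\le\kappa/\tau\qquad\text{for all }j,t.$$

**Step 2: The peak.** Write $|X|_j=\sup_{t\ge t_j}\|X_t\|$. We show that, for a universal $c_0$,
$$\mathbb E|X^j|_j\le c_0\sqrt{\ell\kappa/\tau}.\tag{17}$$

From time $t_j$ on, $X^j$ is a linear function of one state deviation and one input deviation. So $X_t^j=L_t\zeta$, where $\mathbb E\zeta\zeta^\top=I$, $\dim\zeta\le n_\chi+n_u$ and $\|L_t\|_F^2\le\kappa/\tau$. This proves (17) with $n_\chi+n_u$ in place of $\ell$.

For the logarithmic bound, use the Khintchine–Kahane inequality $(\mathbb E\|X_t^j\|^p)^{1/p}\le\sqrt{p\kappa/\tau}$ with $p=2+\log T_\star$. It bounds the expected maximum over the first $T_\star$ rounds by $e\sqrt{p\kappa/\tau}$. By the definition of $T_\star$, the later rounds contribute at most $\sqrt{\kappa/\tau}$.

**Step 3: Enforcing the Lipschitz bound.** Let $\alpha=G/(4c_0\sqrt{\ell\kappa/\tau})$ and $g^0=0$. Set $I_j=1$ if
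$$|g^{j-1}\pm\alpha\phi^j\theta_j|_j\le G\quad\text{for both signs},$$
and $I_j=0$ otherwise. Put $g^j=g^{j-1}+\alpha I_j\phi^j\theta_j$. By induction, $\|g^j_t\|\le G$ for all $j$ and $t$.

The indicator $I_j$ is even in $\theta_j$, so the launched pulses are conditionally symmetric. For the same reason, the vectors $(2I_b-1)\theta_b$ have the same joint law as the $\theta_b$.

Since $I_b=\frac12(1+(2I_b-1))$, each of $g^{j-1}\pm\alpha\phi^j\theta_j$ is an average of two sequences distributed as $\alpha X^j$. By (17) and Markov's inequality, $\Pr(I_j=1)\ge1/2$.

**Step 4: The comparator's gain.** By Lemma 3.4(b), $\xi_b=\alpha\kappa I_b\theta_b$. Over $L$ periods, the sum $S=\sum I_b\theta_b$ has $\mathbb E\|S\|^2\ge L/2$.

Adding a conditionally symmetric increment of squared norm at most $a$ raises the fourth moment of a partial sum $S'$ by at most $6a\,\mathbb E\|S'\|^2+a^2$. Hence $\mathbb E\|S\|^4\le3L^2$, and Hölder's inequality gives $\mathbb E\|S\|\ge\sqrt{L/24}$.

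Use $k=1+\lfloor V/2R\rfloor$ epochs of at least $L=\lfloor T/(k\tau)\rfloor$ periods each, with $v$ constant on each epoch. By (13),
$$\mathbb E\,\mathrm{Reg}_T\ge kR\alpha\kappa\sqrt{L/24}-O(1+V)\ge(c-o(1))\,G\sqrt{\kappa/\ell}\ \Phi_T.\qquad\square$$

### A.7 Proof of Corollary 5.4

Write $x=\chi-\omega_t$ for the disturbance-free state, and define
$$\tilde c_{i,t}=f_{i,t}(u)+L_\chi\|x-Mu\|.$$
This function is convex and $\sqrt2$-Lipschitz in $y=(G_{\rm loc}u,L_\chi(x-Mu))$. Its average $\tilde c_t$ over clients satisfies
$$\tilde c_t-2L_\chi\|x-Mu\|\le c_t\le\tilde c_t .$$
Along any comparator, the gap sums to $O(1+V)$ by Appendix A.2. So the regret for $c_t$ is at most the regret for $\tilde c_t$ plus $O(1+V)$.

Here $H\theta=(G_{\rm loc}\theta,0)$, so $H^\top\nabla\tilde c_{i,t}=\nabla f_{i,t}(\bar u_b)$. The clients' reports are thus exactly the required messages, and the upper bound follows.

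For the lower bound, take $d_t=0$. Every cost $\langle g_t,y\rangle$ with $\|g_t\|\le1$ belongs to the class. $\square$

### A.8 Proof of Proposition 5.5

**Case 1.** Here $\Gamma_b=(\sum_{t\in\mathcal I_b}1/w_t)I$. The coefficient is at least $K_b^2/\sum_{t\in\mathcal I_b}w_t$, so its maximum over $b$ is at least $\sum_bK_b^2/\tau$. Weights proportional to $K_b$ on $\mathcal I_b$ attain this value.

In the remaining cases the input is scalar, and we take $\theta=1$ in (1).

**Case 2.** This is the classical tracking computation. Factor $\zeta H(1/\zeta)=\Theta(\zeta)Q(\zeta)$, where $\Theta$ is a finite Blaschke product with $\Theta(1)=1$ and $Q$ has no zeros or poles in the closed unit disc. The admissible errors have generating functions
$$H\,\frac{1-\Theta}{1-\zeta}+\Theta f,$$
with $f$ in the Hardy space $\mathcal H^2$. The first term is orthogonal to $\Theta\mathcal H^2$, so it is the optimal error.

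Lemma 3.4(b) then gives $\Gamma=H^2\Theta'(1)$. This equals $H^2\sum_a(1-|a|^2)/|1-a|^2$, summed over the zeros $a$ of $\Theta$. These zeros are the origin, with multiplicity $d+1$, and the points $1/z$.

**Case 3.** Put $\delta_b=x_b-\bar u_b$, so that $x_{b+1}=\bar u_b+(-\rho)^{K_b}\delta_b$.

Suppose all block lengths are odd. Play $a=1/(1+\rho^{K_{b+1}})$ in block $b+1$ and $1$ afterwards. Then $x_{b+2}=1$, and the cost is at most
$$K_b+K_{b+1}\big((1-a)^2+a^2\big)\le K_b+K_{b+1}.$$
This proves both upper bounds.

For equal blocks of even length, $x_{b+1}=x_b-(1-\rho^K)\delta_b$. The state moves from $0$ to $1$, so
$$1=\sum_b\big[(x_b-1)^2-(x_{b+1}-1)^2\big]\le(1-\rho^K)\sum_b\big[3\delta_b^2+(\bar u_b-1)^2\big].$$
For any weights, $\sum_{t\in\mathcal I_b}1/w_t\ge K$. So block $b$ costs at least $K\rho^{2K}[\delta_b^2+(\bar u_b-1)^2]$. Conclude with $1-\rho^K\le K(1-\rho)$.

**Case 4.** Take equal blocks with $K\ge2$, and put $f_b=1-\bar u_b$. The second difference in the first round of block $b+1$ equals $f_b-f_{b+1}$. Since $w_t\le K$, the cost is at least
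$$\sum_b\Big[Kf_b^2+\frac{k^4}K(f_b-f_{b+1})^2\Big]\ge k^2\sum_b2f_b(f_b-f_{b+1})\ge k^2\sum_b(f_b^2-f_{b+1}^2)=k^2 .$$

Under the burst schedule, wait for the next full burst and play $3(j/k)^2-2(j/k)^3$ in its $j$th round. The first output coordinate costs at most $2kK$. At most $k+1$ second differences are nonzero, and each has size at most $6/k^2$. They cost at most $36(k+1)\le72k$. $\square$
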